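# Bandits with Delayed Feedback When the Learner Chooses What Arrives

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for bandits with delayed feedback are expressed through the number of outstanding observations. We ask what this number costs when it is the only aspect of the delays that the environment controls. The environment decides how many observations arrive in each round, and the learner decides which ones. For every sequence of arrival counts, we show that the minimax regret with $K$ arms and $T$ rounds is, within a factor $O(\log^2T)$,
$$\sqrt{\sum\nolimits_t a_t}\;+\;\max_W\,|W|\sqrt{\frac{K}{K+N(W)}}.$$
Here $a_t$ is the time since the last arrival, $W$ ranges over intervals of rounds, and $N(W)$ is the number of arrivals in $W$. Thus the cost of periods without arrivals accumulates, whereas the number of arms is paid for only once, on the worst interval. The upper bound is attained by a best-of-both-worlds algorithm that does not know the counts in advance. It combines random deadlines for observations with a procedure that turns confidence intervals into a shortlist of constant expected size. On some count sequences it is polynomially better than every algorithm that uses a fixed order of arrivals.

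## 1 Introduction

**Table 1.** Comparison with earlier bounds, omitting constants. The $\Delta_i$ are the suboptimality gaps and $\sigma_{\max}$ is the largest number of outstanding observations. We write $\mathrm{Skip}=\min_{\mathcal S}\{|\mathcal S|+\sqrt{D_{\bar{\mathcal S}}\log K}\}$, where $D_{\bar{\mathcal S}}$ is the total delay outside $\mathcal S$, and $S^*$ for the number of skipped rounds. The quantities $\sqrt{A_T}$ and $B_T$ are the two terms in the abstract.

| Paper | Order chosen by | Adversarial | Stochastic |
|---|---|---|---|
| Zimmert and Seldin (2020) | environment | $\sqrt{KT}+\mathrm{Skip}$ | |
| Masoudian et al. (2024) | environment | $\sqrt{KT}+\mathrm{Skip}+S^*+K\sigma_{\max}$ | $\sum_i\big(\frac{\log T}{\Delta_i}+\frac{\sigma_{\max}}{\Delta_i\log K}\big)+S^*+K\sigma_{\max}$ |
| Schlisselberg et al. (2025) | environment | $\sqrt{KT\log T}+\mathrm{Skip}$ | $\sum_i\big(\frac{\log T}{\Delta_i}+\frac{\sigma_{\max}\Delta_i}{K}\big)$ |
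| Theorem 1 | learner | $(\sqrt{A_T}+B_T)\log^2T$ | at most $\sum_i\frac{\log^4T}{\Delta_i}+\sigma_{\max}$ |
| Theorem 2 (lower bound) | learner | $\sqrt{A_T}+B_T$ | see Section 4 |

Feedback is often late because it waits in a queue. A laboratory analyzes a limited number of samples from a clinical trial each day, and a team of annotators reviews a limited number of past decisions. The learner may have no influence on this capacity and still be free to say which item is processed next. Reordering the queue changes neither the number $\sigma_t$ of outstanding observations nor the total waiting time $D=\sum_t\sigma_t$. We determine how much it can change the regret.

Joulani et al. (2013) showed that delays add a term proportional to $\sigma_{\max}$ to the stochastic regret. For adversarial losses and a fixed delay $d$, Cesa-Bianchi et al. (2019) proved a lower bound of order $\sqrt{KT}+\sqrt{dT\log K}$. Thune et al. (2019) introduced skipping of long delays. Zimmert and Seldin (2020) matched the lower bound with an algorithm tuned by the running count $\sigma_t$.

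Masoudian et al. (2022, 2024) obtained guarantees for both loss regimes at once, and Schlisselberg et al. (2025) sharpened them. Masoudian et al. (2024) conclude that the difficulty of the problem is governed by how much information is missing, as opposed to how long it is missing. Their proof even rearranges the arrivals, though only hypothetically. This suggests our question: if the environment fixes how much is missing and the learner may rearrange the rest, what regret remains?

Several other models give the learner some control over feedback. In label-efficient prediction (Cesa-Bianchi et al., 2005; Audibert and Bubeck, 2010) and under time-varying query budgets (Efroni et al., 2021), it decides whether to observe the current round. In the capacity-constrained model of Ryabchenko et al. (2025), it selects the rounds to track but cannot change when they arrive. Batched feedback, studied with adversarial batches by Qiao and Wu (2026), is the case where the queue is always emptied at once, so that no choice is left. To our knowledge, the minimax regret with a learner-chosen order has not been studied.

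Two examples are simple. With the counts of a fixed delay $d$, reading the newest observation first gives regret $O(\sqrt{KT}+d)$. With one arrival every $h$ rounds, reading a random recent observation gives the label-efficient rate $\tilde O(\sqrt{KhT})$.

The general case is harder because a late arrival can improve the estimate of an early round. The best estimate of a cumulative loss is then revised over time, and is no longer a running sum of per-round estimates as in the usual analysis of exponential weights. These revisions matter. We exhibit $K$ consecutive periods, each of which alone forces regret $\Omega(K^2)$, and which together cost only $\tilde O(K^2)$.

Our contributions are as follows.

1. We determine the minimax regret of every sequence of arrival counts, up to a factor $O(\log^2T)$.
2. We attain it without advance knowledge of the counts. For stochastic losses, the delay term of the same algorithm involves only the backlog before the first $O(K\log T/\Delta_{\min}^2)$ arrivals.
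3. We show that every fixed order, including first-in-first-out and last-in-first-out, can be polynomially suboptimal, even when all observations arrive.
4. At the conceptual level, control of the order replaces the cumulative backlog $\sum_t\sigma_t$ by the cumulative time since the last arrival, together with a single bottleneck term.

## 2 Problem setting

There are $K$ arms and $T$ rounds, with $2\le K\le T$. Put $\Lambda=1+\ln T$. Before the game, the environment fixes nonnegative integer *arrival counts* $\upsilon_1,\dots,\upsilon_T$. For an interval $W$ of rounds, let $N(W)=\sum_{t\in W}\upsilon_t$, and let $N_t=N([t])$. We require $N_t\le t$. The number of outstanding observations is $\sigma_t=t-N_t$, so
$$|W|=N(W)+\sigma_t-\sigma_s\le N(W)+\sigma_t\qquad\text{for }W=(s,t].\tag{1}$$

In round $t$ the learner plays an arm $I_t$ and suffers $\ell_{t,I_t}$, where $\ell_t\in[0,1]^K$. It then receives $\upsilon_t$ *slots*, which it uses one at a time. With each slot it names an outstanding round $s\le t$ and reads $\ell_{s,I_s}$. The learner knows $K$ and $T$, but not future counts.

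We may treat a slot as an optional query to any past round. If no new observation is needed, the slot is spent on an arbitrary outstanding round, whose loss is stored and ignored until it is queried.

In the adversarial regime the losses are fixed in advance. In the stochastic regime the loss vectors are i.i.d., with a unique best arm $i^*$, gaps $\Delta_i$, and smallest positive gap $\Delta_{\min}$. The pseudo-regret is
$$\overline{Reg}_T=\max_i\ \mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i}).$$

Let $a_t=t-\max(\{0\}\cup\{s<t:\upsilon_s>0\})$, and define
$$A_t=\sum_{s\le t}a_s,\qquad B_t=\max_{W\subseteq[t]}|W|\sqrt{\frac K{K+N(W)}},\qquad \mathcal C_t=\sqrt{A_t}+B_t,$$
where the maximum is over intervals and $\mathcal C_0=0$.

Cutting $[t]$ after every round with an arrival divides it into *stretches*. A stretch of length $g$ contributes $g(g+1)/2$ to $A_t$. Hence
$$A_t\le\sum_{\text{stretches }W\text{ of }[t]}|W|^2\le2A_t.\tag{2}$$
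Since $B_t\le B_{t-1}+1$ and $A_t\ge a_t^2/2$, we have $\mathcal C_{t-1}\le\mathcal C_t\le\mathcal C_{t-1}+3$. Also $\sqrt{KT/2}\le\mathcal C_T\le2T$, where the lower bound comes from $W=[T]$.

Finally, the largest backlog before $x$ observations have arrived is
$$\omega(x)=\max\{\sigma_t:\ 0\le t\le T,\ N_t<x\}\le\sigma_{\max}.$$

## 3 Algorithm

The algorithm mixes the plays of a *main learner* with occasional *probes*, which maintain confidence intervals for cumulative losses. Slots are numbered consecutively through the game. Odd slots serve the main learner and even slots serve the probes. Following Bubeck and Slivkins (2012), the algorithm starts in a stochastic mode and moves permanently to an adversarial mode if a test fails.

> **Algorithm 1.** Start in stochastic mode. In each round:
>
> 1. Start a new epoch if this is the first round, or if the budget or the mode has changed.
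> 2. Choose between a probe and a main round according to (4), and play. Give a probe a random deadline.
> 3. Give each even slot to the unread probe of this epoch with the earliest deadline. Give each odd slot to the main learner.
> 4. If there was an odd slot, close the block and update the estimates (5) and widths (6). In stochastic mode, change mode if test (7) fails.
>
> If a probe misses a deadline within its epoch, play arm 1 for the rest of the game.

**Epochs and blocks.** The *budget* of round $t$ is the smallest power of two that is at least $\sqrt{Kt}+\mathcal C_{t-1}+3$. An *epoch* is a maximal interval with constant budget $R$ and constant mode. Everything except the elimination procedure below is restarted in each epoch.

Number the rounds of an epoch from 1, and cut it after every round with an odd slot. This gives *blocks* $(t_n,t_{n+1}]$ of length $g_n$, for $n=0,\dots,\bar n-1$, with $t_0=0$. Each block meets at most two stretches, and each stretch meets at most one block. By (2) and the definition of $B_t$,
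$$t_{\bar n}\le \frac{R^2}K,\qquad\sum_ng_n^2\le4R^2,\qquad N(W)\ge K\Big(\frac{|W|^2}{R^2}-1\Big)\tag{3}$$
for every interval $W$ in the epoch.

The parameters are $\rho=(64\Lambda)^2$ and
$$(b,M)=\begin{cases}(512\Lambda^{3/2}R,\ 16)&\text{in stochastic mode},\\(512\Lambda R,\ 8+8\ln K)&\text{in adversarial mode}.\end{cases}$$
In both modes $b\ge8\sqrt\rho\,R$, $M\ge9$, and $g_n\le2R\le b$.

**Probes.** The *options* are the arms. In stochastic mode there is also an option 0, which stands for the arm $J_s$ currently proposed by the main learner, so that $\ell_{s,0}=\ell_{s,J_s}$.

Option $i$ has a *width* $b_{n,i}\ge b$ in block $n$. Write $\beta_{s,i}=b_{n,i}$ for the rounds $s$ of that block, and set
$$q_{s,i}=\frac{\rho s}{\beta_{s,i}^2},\qquad w_s=\frac1{1+\sum_iq_{s,i}}.\tag{4}$$
Round $s$ is a probe of option $i$ with probability $w_sq_{s,i}$, and a main round with probability $w_s$. Let $z_s$ be the indicator of a main round. By (3),
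$$\sum_iq_{s,i}\le(K+1)\rho\,t_{\bar n}/b^2\le1/32.$$
A probe plays its option, draws $u_s$ uniformly from $[s]$, and receives the deadline $s+\max\{u_s,\lceil b/8\rceil\}$.

**Estimates.** The probes estimate the losses accumulated in main rounds,
$$L_{t,i}=L_{0,i}+\sum_{s\le t}z_s\ell_{s,i}.$$
Arms start at $L_{0,i}=0$, and option 0 has the head start $L_{0,0}=-Mb$. With $h_{s,n}=\min\{s,t_n-s\}$, define
$$\hat L_{n,i}=L_{0,i}+\sum_{s\le t_n:\ h_{s,n}\ge\beta_{s,i}/8}\frac{\beta_{s,i}^2}{\rho\,h_{s,n}}\,\mathbf 1\{s\text{ probes }i,\ u_s\le h_{s,n}\}\,\ell_{s,i}.\tag{5}$$
Every probe used here has deadline at most $t_n$. The estimated gaps and the widths are
$$G_{n,i}=\hat L_{n,i}-\min_j\hat L_{n,j},\qquad b_{n,i}=\max\{b_{n-1,i},\,G_{n,i}/M\},\qquad b_{-1,i}=b.\tag{6}$$
An arm that falls behind is therefore probed less often, as in the gap-dependent exploration of Seldin and Slivkins (2014).

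**Main learner in stochastic mode.** This is phased elimination (Even-Dar et al., 2006), counting only its own plays. It proposes the least-played active arm. With each odd slot it reads the oldest unread play, if there is one, of the active arm with the fewest read samples.

Phase $k\ge1$ ends when every active arm has $m_k=\lceil12\Lambda4^k\rceil$ read samples. Arms whose mean over their first $m_k$ samples exceeds the smallest such mean by more than $2^{-k}$ are then removed.

The algorithm stays in stochastic mode as long as
$$G_{n,i}\ge Mb_{n,i}/2\qquad\text{for all }i\in[K].\tag{7}$$
This holds at $n=0$ because of the head start.

**Main learner in adversarial mode.** At the start of an epoch, draw independent standard exponentials $E_i$ and set $\xi_i=M/4+4\min\{E_i,\ln K\}$. Define
$$U_{n,i}=\hat L_{n,i}-\xi_ib_{n,i},\qquad\theta_n=\min_iU_{n,i},\qquad S_n=\{i:U_{n,i}\le\theta_n+4b_{n,i}\}.$$
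The *shortlist* $S_n$ contains the arms close to a perturbed leader. Exponential perturbations are due to Kalai and Vempala (2005), and expert-dependent scales appear in Foster et al. (2017).

On the shortlist we run a variant of EXP3.S (Auer et al., 2002), starting with $p_0$ uniform on $S_0$. In block $n$, draw $J\sim p_n$ and play it in all main rounds. Use the odd slot that closes the block to query a uniformly random round $s$ of the block. Then set
$$\hat\ell_{n,j}=\frac{g_nz_s\ell_{s,j}\mathbf 1\{J=j\}}{p_{n,j}},\qquad\tilde p_{n,j}\propto p_{n,j}e^{-\eta\hat\ell_{n,j}},\qquad p_{n+1,j}\propto\mathbf 1\{j\in S_{n+1}\}\Big(\tilde p_{n,j}+\frac1{KT}\Big),$$
where $\eta=2\Lambda/b$ and $\hat\ell_{n,j}=0$ outside $S_n$. The last block of an epoch may have no odd slot. Its update is used only in the analysis.

## 4 Regret Bounds

**Theorem 1.** *For all arrival counts and all losses, Algorithm 1 satisfies*
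$$\overline{Reg}_T=O\big((\sqrt{A_T}+B_T)\log^2T\big).$$
*In the stochastic regime it also satisfies*
$$\overline{Reg}_T=O\Bigg(\sum_{i\ne i^*}\frac{\log^4T}{\Delta_i}+\sum_{k\ge1:\ 2^k\le4/\Delta_{\min}}2^{-k}\,\omega\big(52K\Lambda4^k\big)\Bigg).$$

The last sum is at most $\omega(832K\Lambda/\Delta_{\min}^2)\le\sigma_{\max}$. A backlog that builds up after that many arrivals does not enter the stochastic bound, however large it is.

**Theorem 2.** *Fix any arrival counts and any learner, which may know the counts in advance.*

*(a) Some loss sequence gives $\overline{Reg}_T\ge(\sqrt{A_T}+B_T)/27$.*

*(b) For each $\Delta\in(0,1/4]$, some stochastic instance with all positive gaps equal to $\Delta$ gives $\overline{Reg}_T\ge\frac\Delta4\,\omega\big(\frac K{32\Delta^2}\big)$.*

Part (a) shows that the adversarial bound is tight up to $O(\log^2T)$ on every count sequence. Part (b) matches the form of the stochastic delay terms, apart from a factor $O(\log T)$ in the argument of $\omega$.

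A learner who knows the counts can imitate any delay sequence that has them. Part (a) and the bound of Zimmert and Seldin (2020) in Table 1 therefore give $\mathcal C_T=O(\sqrt{KT}+\mathrm{Skip})$ for every such sequence. The gain can be polynomial, even against the best fixed order.

**Corollary 3.** *Let $T=K^3$. Suppose that one observation arrives every $K$ rounds, except that every $K^2$ rounds the whole backlog arrives. Algorithm 1 has regret $O(T^{2/3}\log^2T)$. For every fixed delay sequence with these counts, every algorithm has worst-case regret at least $T^{5/6}/6$.*

Here $T^{2/3}=\sqrt{KT}$ is the rate without any delay. Both kinds of arrivals are needed to reach it. The single arrivals alone give $B_T=\Omega(T^{5/6})$, and the clearances alone give $\sqrt{A_T}=\Omega(T^{5/6})$.

Theorem 2 and Corollary 3 are proved in Appendix C.

## 5 Analysis

We prove the stochastic part of Theorem 1 in Section 5.1 and the adversarial part in Section 5.2. Both use an *idealized game*, in which (5) is evaluated as if every deadline were met. The real game coincides with it until a deadline is missed. The following lemma is proved in Appendix A.

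**Lemma 4 (Probing Lemma).** *Fix the losses and the history before an epoch. Run the idealized epoch, ignoring test (7), until the budget changes or the game ends. With probability at least $1-T^{-10}$:*

*(a) the even slots meet all deadlines that fall in the epoch;*

*(b) $|\hat L_{n,i}-L_{t_n,i}|\le b_{n-1,i}$ for all $n$ and all options $i$.*

Part (a) is where $B_T$ enters. With uniform deadlines, the number of probes both played and due in an interval grows quadratically with its length. By (3), so does the guaranteed number of slots.

There are at most $T$ epochs, so the real and idealized regrets differ by $O(1)$. From now on we work in the idealized game.

### 5.1 Stochastic Analysis

Consider the game in which test (7) is ignored. We bound its regret and show that, with high probability, the test never fails. The next lemma, proved in Appendix B, uses the original numbering of rounds.

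**Lemma 5 (Elimination Lemma).** *With probability at least $1-T^{-4}$,*
$$\sum_{t\le T}\Delta_{J_t}=O\Bigg(\sum_{i\ne i^*}\frac\Lambda{\Delta_i}+\sum_{k\ge1:\ 2^k\le4/\Delta_{\min}}2^{-k}\omega(52K\Lambda4^k)\Bigg),$$
*and $\sum_{s\le t}\Delta_{J_s}\le1+30\Lambda^{3/2}B_t$ for all $t$.*

Fix an epoch and an arm $i$. Given the past, the increment $z_s(\ell_{s,i}-\ell_{s,0})$ has mean $w_s(\Delta_i-\Delta_{J_s})$. The epoch has at most $R^2$ rounds. By Azuma's inequality, a partial sum of these increments deviates from the sum of their conditional means by more than $b/2$ with probability at most $2e^{-b^2/(32R^2)}\le T^{-10}$. Lemma 5 bounds the sum of $\Delta_{J_s}$ over the epoch by $b/2$.

Hence, with probability $1-O(T^{-4})$, the conclusions of Lemmas 4 and 5 hold throughout, and in every epoch
$$|L_{t,i}-L_{t,0}-\gamma_{t,i}|\le b\quad\text{for all }t,i,\qquad\text{where }\gamma_{t,i}=Mb+\Delta_i\sum_{s\le t}w_s.\tag{8}$$
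We work on this event. Its complement contributes $O(1)$ to the regret.

*The test never fails.* Suppose that (7) holds at all indices before $n$. Option 0 has the smallest estimate at those indices, so $b_{n-1,0}=b$.

Fix an arm $i$ and put $y=b_{n-1,i}$. Since $G_{0,i}=Mb$, there is an $n'<n$ with $G_{n',i}=My$. By Lemma 4(b) and (8), the estimated difference between $i$ and 0 is within $3y$ of $\gamma_{\cdot,i}$ at both $t_{n'}$ and $t_n$. As $\gamma_{t,i}$ is nondecreasing and $M=16$,
$$\hat L_{n,i}-\hat L_{n,0}\ge My-6y=10y.$$
This holds for every arm, so option 0 still has the smallest estimate and $G_{n,i}\ge10y$. Since $b_{n,i}=\max\{y,G_{n,i}/16\}$, test (7) holds at $n$.

*Probes of suboptimal arms are rare.* Let $s$ belong to block $n$. Using $w_r\ge1/2$ and $s-t_n\le b$,
$$\Delta_is/2\le\gamma_{t_n,i}\le G_{n,i}+3b_{n,i}\le19\beta_{s,i}.$$
Thus $q_{s,i}\le38^2\rho/(\Delta_i^2s)$ for $i\neq i^*$, and $\sum_sq_{s,i}\Delta_i=O(\Lambda^3/\Delta_i)$ in each of the $O(\Lambda)$ epochs.

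The conditional expected regret of a round is at most $\Delta_{J_s}+\sum_{i\in[K]}q_{s,i}\Delta_i$. Summing and applying Lemma 5 proves the stochastic bound. ∎

### 5.2 Adversarial Analysis

Fix the losses, a comparator arm $i$, and the history before an epoch. The end of the epoch is a stopping time. Given the past, the indicator that round $s$ probes $j$ has the same mean as $q_{s,j}z_s$. The expected regret of the epoch is therefore $\mathbb E[\mathrm{Main}+\mathrm{Probe}]$, where
$$\mathrm{Main}=\sum_sz_s(\ell_{s,I_s}-\ell_{s,i}),\qquad\mathrm{Probe}=\sum_j\sum_sq_{s,j}z_s(\ell_{s,j}-\ell_{s,i}).$$
Both are at most $T$ in absolute value.

Let $\mathcal E$ be the event of Lemma 4, and let $b^*=b_{\bar n-1,i}$ be the last width used for the comparator. This width may be much larger than $b$. We show that its contributions to the two terms cancel. Negative regret is used in a similar way by Agarwal et al. (2017).

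**Lemma 6 (Cost of Probing).** *On $\mathcal E$, we have $\mathrm{Probe}\le Mb^*/8$.*

**Lemma 7 (Shortlist Lemma).** *In adversarial mode, let $\mathcal P$ record which rounds probe which arms, together with the draws $u_s$. On $\mathcal E$,*
$$\mathbb E[\mathrm{Main}\mid\mathcal P]\le2Mb-Mb^*/8.$$

In stochastic mode, the corresponding bound comes from the test. It held up to index $\bar n-1$, so option 0 had width $b$ and led arm $i$ by at least $8b^*$ in estimated loss. Allowing for two estimation errors and the last block, on $\mathcal E$ we have
$$\mathrm{Main}=Mb+L_{t_{\bar n},0}-L_{t_{\bar n},i}\le Mb-8b^*+3b^*\le Mb-Mb^*/8.$$

In either mode, the expected regret of an epoch is thus at most $2Mb+O(1)=O(\Lambda^2R)$. Each budget occurs in at most two epochs. The budgets are powers of two, and the largest is $O(\mathcal C_T)$. Summing proves the adversarial bound. ∎

#### Proof of Lemma 6 (Cost of Probing)

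Fix an option $j$ and put $H_s=L_{s,j}-L_{s,i}$. By (6), Lemma 4(b), and $g_n\le b$,
$$H_s\le(M+2)\beta_{s,j}+\beta_{s,i},\qquad-H_{s-1}\le(M+2)\beta_{s,i}+\beta_{s,j}.\tag{9}$$
Write the probing rate as
$$q_{s,j}=\rho\sum_{r=1}^{t_{\bar n}}\int_b^\infty\mathbf 1\{s\ge r,\ \beta_{s,j}\le y\}\,\frac{2\,dy}{y^3}.$$
Widths are nondecreasing, so for fixed $r$ and $y$ the indicator selects an interval of rounds. The increments $H_s-H_{s-1}=z_s(\ell_{s,j}-\ell_{s,i})$ telescope over this interval. By (9), their sum is at most $(M+3)(y+b^*)$. Moreover,
$$\int_b^\infty(y+b^*)\frac{2\,dy}{y^3}=\frac2b+\frac{b^*}{b^2}\le\frac{3b^*}{b^2}.$$
Summing over $r$ and $j$, and using $M\ge9$,
$$\mathrm{Probe}\le3(M+3)\,b^*\,\frac{(K+1)\rho\,t_{\bar n}}{b^2}\le\frac{3(M+3)}{32}b^*\le\frac{Mb^*}8.\qquad∎$$

#### Proof of Lemma 7 (Shortlist Lemma)

In adversarial mode, $\mathcal P$ determines the estimates, the widths, the $L_{t,j}$, and $\mathcal E$. It is independent of the perturbations and of the main learner's random draws. We condition on it throughout.

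*Step 1: the shortlist is small.* Fix $n$, $j$, and the perturbations of the other arms. Put $X=\min\{E_j,\ln K\}$. There is a threshold $x$ such that $j$ is the unique minimizer of $U_{n,\cdot}$ exactly when $X>x$, and $j\in S_n$ exactly when $X\ge x-1$.

If $x<\ln K$, then $\mathbb P(X\ge x-1)\le e\,\mathbb P(X>x)$. Otherwise $\mathbb P(X\ge x-1)\le e/K$. Averaging and summing over $j$ gives
$$\mathbb E[\,|S_n|\mid\mathcal P]\le2e.\tag{10}$$

*Step 2: widths do not grow on the shortlist.* If $b_{n,j}>b_{n-1,j}$, then $G_{n,j}=Mb_{n,j}$. Since $\theta_n\le\min_k\hat L_{n,k}$ and $\xi_j\le2+6\ln K$,
$$U_{n,j}-\theta_n\ge(M-\xi_j)b_{n,j}>4b_{n,j}.$$
Thus $j\notin S_n$.

*Step 3: regret while an arm is listed.* Condition also on the perturbations, so that all shortlists are fixed. Suppose that $j\in S_n$ throughout an interval of blocks. The inequalities $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\ln(1+x)\le x$ give
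$$\ln\tilde p_{n,j}-\ln p_{n,j}\ge\eta\big(\langle p_n,\hat\ell_n\rangle-\hat\ell_{n,j}\big)-\frac{\eta^2}2\sum_kp_{n,k}\hat\ell_{n,k}^2.$$
The normalizer of $p_{n+1}$ is at most $1+1/T$. Hence $\ln p_{n+1,j}\ge\ln\tilde p_{n,j}-1/T$ within the interval, and $\ln p_{n,j}\ge-\ln(KT)-1/T$ at its start.

For listed arms, $\hat\ell_{n,k}$ is unbiased for $L_{t_{n+1},k}-L_{t_n,k}$. Also $\mathbb E\sum_kp_{n,k}\hat\ell_{n,k}^2\le g_n^2|S_n|$. Sum over the interval and use $(\ln(KT)+1)/\eta\le b$. The expected regret against $j$ in the main rounds of the interval is at most
$$b+\sum_nV_n,\qquad\text{where }V_n=\tfrac\eta2g_n^2|S_n|.\tag{11}$$

*Step 4: a backward chain of leaders.* Start with $n=\bar n$ and let $j$ attain $\theta_n$. Let $n'$ be the last index before $n$ with $j\notin S_{n'}$, or 0 if there is none. By Step 2, the width of $j$ has a single value $y\ge b$ at indices $n',\dots,n$. Lemma 4(b) gives
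$$L_{t_n,j}-L_{t_{n'},j}\le\theta_n-U_{n',j}+2y.$$
Block $n'$ costs at most $b$, and (11) applies to blocks $n'+1,\dots,n-1$. The expected loss in the main rounds of $(t_{n'},t_n]$ is therefore at most
$$\theta_n-U_{n',j}+4y+\sum_{r=n'}^{n-1}V_r.$$
If $j\notin S_{n'}$, then $U_{n',j}-4y>\theta_{n'}$. Otherwise $n'=0$ and $y=b$, so $U_{n',j}-4y\ge\theta_0-4b$.

Repeat the construction from $n'$ until index 0 is reached. The bounds telescope, so the expected loss in all main rounds is at most
$$\theta_{\bar n}-\theta_0+4b+\sum_nV_n.$$
We have $\theta_0\ge-Mb$. Since $\xi_i\ge M/4$,
$$\theta_{\bar n}\le U_{\bar n,i}\le L_{t_{\bar n},i}-(M/4-1)b_{\bar n,i}\le L_{t_{\bar n},i}-Mb^*/8.$$
Finally, (3) and (10) give $\mathbb E[\sum_nV_n\mid\mathcal P]\le8e\Lambda R^2/b\le b$. Thus $\mathbb E[\mathrm{Main}\mid\mathcal P]\le(M+5)b-Mb^*/8$, which proves the lemma. ∎

## 6 Discussion

When the learner controls the order of arrivals, the minimax regret is determined, up to logarithmic factors, by the periods without arrivals and by the single worst shortage of slots. Random deadlines turn the condition on the worst shortage into confidence intervals valid at all times. The shortlist then confines the accumulating variance to a constant expected number of arms.

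The logarithmic factors remain open. The adversarial bounds differ by $O(\log^2T)$, and the stochastic bound has $\log^4T$ where $\log T$ is attainable without delays. Our analysis also assumes that the counts do not react to the learner, which excludes queues whose processing times depend on the chosen observation.

## A Proof of the Probing Lemma

**Deadlines.** We use the classical interval argument for earliest-deadline-first scheduling (Horn, 1974). Let $Q(W)$ count the probes that are both played and due in $W$.

Suppose that a deadline $t$ is missed. Let $s$ be the last round up to $t$ in which some even slot was not used for a probe due by $t$, or 0 if there is none. At that slot, no probe due by $t$ was waiting. Every even slot in $W=(s,t]$ therefore served a probe counted by $Q(W)$, and at least one such probe remained. There are at least $(N(W)-1)/2$ even slots in $W$. Hence
$$Q(W)>N(W)/2\qquad\text{and}\qquad|W|\ge b/8.$$

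Now fix any interval with $|W|\ge b/8$. Given the past, a round $r\in W$ probes a given option and has $u_r\le|W|$ with probability at most $\rho|W|/b^2$. The conditional means of the indicators in $Q(W)$ thus sum to at most
$$\mu=2K\rho|W|^2/b^2,\qquad\text{and}\qquad\mu\ge\rho/16.$$
By (3) and $b\ge8\sqrt\rho R$, we have $N(W)/2\ge K|W|^2/(4R^2)\ge2\mu$. The Chernoff bound for adapted indicators gives $\mathbb P(Q(W)\ge2\mu)\le e^{-\mu/3}$. By a union bound, (a) fails with probability at most $T^2e^{-\rho/48}$.

**Confidence intervals.** Freedman's (1975) inequality states that martingale differences bounded in absolute value by $c$, with total conditional variance at most $v$, satisfy
$$\mathbb P\Big(\Big|\sum_sX_s\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2v+2cx/3}\Big).$$

Fix $n\ge1$, an option $i$, and a level $y\in\{b,2b,4b,\dots\}$. Let $Y_s$ be the summand in (5). Define $X_s=Y_s-z_s\ell_{s,i}$ if $\beta_{s,i}\le\min\{y,8h_{s,n}\}$, and $X_s=0$ otherwise. This condition is determined before round $s$, because $t_n$ is fixed by the counts. When it holds, the conditional mean of $Y_s$ is
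$$w_sq_{s,i}\cdot\frac{h_{s,n}}s\cdot\frac{\beta_{s,i}^2}{\rho h_{s,n}}\,\ell_{s,i}=w_s\ell_{s,i}.$$
So the $X_s$ are martingale differences.

They satisfy $|X_s|\le\max\{8y/\rho,1\}\le y/\sqrt\rho$. Their total conditional variance is at most
$$\sum_{s<t_n}\Big(\frac{y^2}{\rho h_{s,n}}+1\Big)\le\frac{3\Lambda y^2}\rho.$$
With $\rho=(64\Lambda)^2$, Freedman's inequality gives $|\sum_sX_s|\le y/4$ except with probability $2e^{-15\Lambda}$. The martingale is the same for all $y\ge8T$, so at most $T$ levels need to be considered. A union bound over $n$, $i$, and $y$ costs at most $4T^3e^{-15\Lambda}$.

On the remaining event, take the smallest level $y\ge b_{n-1,i}$. It covers all rounds included in (5), and their total error is at most $y/4\le b_{n-1,i}/2$. Each omitted round has $\min\{s,t_n-s\}<b_{n-1,i}/8$. There are at most $b_{n-1,i}/4+1\le b_{n-1,i}/2$ such rounds, and each contributes at most 1. This proves (b), since the estimates at $n=0$ are exact.

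The two failure probabilities sum to less than $T^{-10}$. ∎

## B Proof of the Elimination Lemma

The losses of the main learner's successive plays of an arm are i.i.d., and they are read in the order played. Each round is a main round with conditional probability at least $32/33$. By the Hoeffding and Azuma inequalities and a union bound, the following hold with probability at least $1-T^{-4}$:

- Every empirical mean used at the end of phase $k$ has error at most $2^{-k-1}$.
- In every interval of at least $48\Lambda$ rounds, at least half are main rounds.

On this event $i^*$ is never removed, and every arm in the active set $\mathcal A_k$ of phase $k$ has gap at most $4\cdot2^{-k}$. Note that $48\Lambda\le m_k\le13\Lambda4^k$.

**Arrivals needed to finish a phase.** By round $2Km_k$, the main learner has made at least $Km_k$ plays. It always plays a least-played active arm, so every active arm has then been played at least $m_k$ times.

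Since $N_t\le t$, the slots numbered $2Km_k+1,\dots,4Km_k$ come after that round. Exactly $Km_k$ of them are odd. Until phase $k$ is finished, each odd one gives a sample to an active arm with fewer than $m_k$ samples. Consequently,
$$\text{if round }t\text{ is played in phase }k,\text{ then }N_{t-1}<4Km_k\le52K\Lambda4^k.\tag{12}$$

**Length of a phase.** Suppose that phase $k$ occupies the rounds $(t',t'']$, and put $x=|\mathcal A_k|m_k$. If the phase has more than $2x$ rounds, every active arm has $m_k$ plays by round $t'+2x$. The interval $W=(t'+2x,t''-1]$ then has $N(W)<2x$, since $x$ odd slots would finish the phase. By (1) and (12),
$$t''-t'\le4|\mathcal A_k|m_k+\omega(52K\Lambda4^k).$$

Only phases with an active suboptimal arm contribute regret. In those phases $2^k\le4/\Delta_{\min}$ and
$$|\mathcal A_k|\le2\,|\{i\ne i^*:2^k\le4/\Delta_i\}|.$$
Multiplying the length bound by $4\cdot2^{-k}$ and summing over $k$ proves the first claim.

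For the second claim, let $2\le s\le t$ be played in phase $k$. By (12) and the definition of $B_t$ with $W=[s-1]$,
$$\Delta_{J_s}\le4\cdot2^{-k}\le4\sqrt{\frac{53\Lambda K}{K+N_{s-1}}}\le\frac{30\sqrt\Lambda\,B_t}{s-1}.$$
Summing over $s$ completes the proof. ∎

## C Proofs of the Lower Bounds

We adapt two standard constructions: losses that are constant on unobserved blocks (see Masoudian et al., 2022), and the hidden biased arm of Auer et al. (2002).

**Unobserved sets.** Let $W_1,W_2,\dots$ be fixed disjoint sets of rounds such that no loss from $W_j$ is read before all rounds of $W_j$ have been played. Draw independent fair bits $\epsilon_j$. On $W_j$, give arm 1 loss $\epsilon_j$ and every other arm loss $1-\epsilon_j$. Set all remaining losses to zero.

The actions in $W_j$ are independent of $\epsilon_j$, so the learner's expected loss is $\frac12\sum_j|W_j|$. Khinchin's inequality with constant $1/\sqrt2$ (Szarek, 1976) shows that the average regret is
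$$\mathbb E\Big|\sum_j|W_j|\big(\epsilon_j-\tfrac12\big)\Big|\ge\sqrt{\tfrac18\sum\nolimits_j|W_j|^2}.\tag{13}$$

**A hidden arm.** Fix an interval $W$ and $\Delta\le1/4$ with $N(W)\le K/(32\Delta^2)$. Under $\mathbb P_0$, the losses in $W$ are independent Bernoulli$(1/2)$ variables, and all other losses are zero. Under $\mathbb P_i$, arm $i$ instead has mean $1/2-\Delta$ in $W$.

Let $T_i$ count the plays of arm $i$ in $W$, and let $Q_i$ count those that are read by the end of $W$. Then $\sum_iQ_i\le N(W)$. Given the learner's view, an unread loss still has its original distribution. By the chain rule, the KL divergence from $\mathbb P_0$ to $\mathbb P_i$ of the view up to the end of $W$ is
$$-\tfrac12\ln(1-4\Delta^2)\,\mathbb E_0Q_i\le4\Delta^2\,\mathbb E_0Q_i.$$
Pinsker's and Jensen's inequalities give
$$\frac1K\sum_i\mathbb E_iT_i\le|W|\Big(\frac1K+\Delta\sqrt{\frac{2N(W)}K}\Big)\le\frac34|W|.$$
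Hence, for some $i$, the expected regret in $W$ under $\mathbb P_i$ is at least
$$\Delta|W|/4.\tag{14}$$

**Proof of Theorem 2.** Apply (13) to the stretches. By (2), the regret is at least $\sqrt{A_T}/3$. Next apply (14) to an interval attaining $B_T$, with $\Delta=\frac16\sqrt{K/(K+N(W))}$. The regret is at least $B_T/24$. In both cases some deterministic loss sequence gives at least the average regret. The larger of the two bounds is at least $(\sqrt{A_T}+B_T)/27$, which proves (a).

For (b), let $t$ attain $\omega(K/(32\Delta^2))$. Apply (14) to $W=[t]$, and continue the same loss distribution after round $t$. Later rounds add nonnegative pseudo-regret, and $|W|\ge\sigma_t$. ∎

**Proof of Corollary 3.** We have $a_t\le K$, so $\sqrt{A_T}\le K^2$. If $|W|\le2K^2$, then $K+N(W)\ge|W|/K$, and the term of $W$ in $B_T$ is at most $K\sqrt{|W|}\le\sqrt2K^2$. If $|W|>2K^2$, then (1) gives $N(W)\ge|W|/2$, and the term is at most $\sqrt{2KT}=\sqrt2K^2$. Thus $\mathcal C_T\le3T^{2/3}$, and Theorem 1 gives the upper bound.

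The game consists of $K$ periods of length $K^2$, each with only $K-1$ arrivals before its last round. By (14), each period alone forces regret $\Omega(K^2)$, even when the learner chooses the order.

Under a fixed delay sequence, each period contains a fixed set of at least $K^2/2$ rounds that are read only at its end. Applying (13) to these sets gives regret at least $\sqrt{K^5/32}\ge T^{5/6}/6$. ∎
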